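# The Minimum Age of Multi-Step Update Processing under a Power Budget, up to an Additive Constant, for Exponential Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A status update must pass through $n$ sequential computation steps before it reaches a monitor. Step workloads are i.i.d. exponential, and a processor running at rate $\mu$ draws power $\mu^\alpha$, with $\alpha>1$. Idling, restarting and changing speed are free. Ramani, Seskar and Yates optimized the fixed service rates of seven designs with two steps and two processors. We determine the minimum average Age of Information (AoI) over *all causal policies*, for every $n$ and every number $m$ of processors. At unit power and unit mean workload, the error is bounded by a constant that depends only on $\alpha$. For servers in series the minimum is $\kappa\,(n-\log_q(1+\ln n))+O(1)$, where $q=\alpha/(\alpha-1)$ and $\kappa$ is explicit. Parallel servers that do not share intermediate results have the same minimum up to a constant, provided that $m\ge(\alpha-1)/2$ and $m$ is at most a fixed power of $n$. For fixed $n$ and growing $m$, the minimum age has order $m^{-1/(\alpha(q^n-1))}$ without sharing and $m^{-1/q}$ with sharing. For two steps, two processors and $\alpha=5$, an explicit sharing policy beats every causal series policy.

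## I. Introduction

An edge node that supports a real-time application rarely forwards raw measurements. A camera frame, for instance, is decoded, reduced to features and classified before anyone can act on it. The measurement ages throughout this computation, and hurrying the computation costs power.

The processors of such a node can be organized in several ways. They can form a pipeline with one processor per step. They can work side by side, each carrying its own update through all the steps. They can also exchange intermediate results, so that any processor can continue from where another has stopped. This paper asks how fresh each organization can keep the monitor on a given power budget.

### A. AoI in Multi-Step Processing

Ramani, Seskar and Yates [1] introduced this problem. For two steps and two processors, they analyzed four series designs and three parallel designs, and optimized the two fixed service rates of each. Their best design was a parallel one, Parallel Shared Intermediate Updates (P-SIU). Among their open problems are waiting and state-dependent service rates.

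A comparison of particular designs leaves the limits of the architectures undetermined. A controller may wait, abandon an update, keep many updates in progress, and adapt every rate to the whole history. We allow all of these, for any number of steps and processors.

### B. Age-Power Trade-off

A deterministic calculation suggests the leading term. Start an update every $T$ time units and process it at unit rate, so that it takes time $n$. The average age is $n+T/2$. The power equals the mean number $y=n/T$ of busy processors. After rescaling time to obtain unit power, the age is $n\kappa(y)$, where
$$\kappa(y)=\left(y+\tfrac12\right)y^{1/\alpha-1}.$$
This function is smallest at $y=\sigma:=(\alpha-1)/2$. The calculation therefore suggests keeping about $\sigma$ evenly spaced updates in progress, however long the computation is.

Random workloads add a second effect. A slow attempt at a step uses very little energy, and it occasionally finishes early. Many slow attempts can thus carry one update through several initial steps in bounded time and energy, although almost all the attempts are discarded. The number of steps gained is doubly logarithmic in the number of attempts. We prove that these two effects account for the minimum age up to a constant.

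### C. Paper Outline and Main Contributions

Section II gives the model and states the results. Theorem 1 determines the minimum age of each architecture up to an additive constant. It also gives the order of the age when parallel processors are so numerous that this constant dominates. Theorem 2 gives explicit bounds for small systems.

Section III proves the lower bounds. The main step is to construct a potential for partly processed updates whose error stays bounded as $n$ and $m$ grow.

Sections IV and V give matching policies for series and parallel servers. They combine a low-power lottery for the first steps with regular spacing of the updates.

Section VI evaluates the results for $\alpha=5$ and compares them with [1]. Section VII discusses what remains open.

### D. Related Work

Yates derived the age of line networks [2] and of parallel networks [3] of preemptive memoryless servers with fixed rates. Bedewy, Sun and Shroff [4] proved that preemptive service of the newest update is optimal for given arrivals and identical exponential servers. Akar and Ulukus [5] showed that two generate-at-will servers benefit from pausing to keep their time stamps apart. Our parallel policy pursues the same aim through speed feedback.

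For a single server of fixed speed, Sun et al. [6] found the optimal waiting rule. Arafa, Yates and Poor [7] added a preemption cutoff. Li, İnce and Uysal [8] derived optimality equations for joint sampling and preemption.

The closest work on adaptive speed is by Zhou, Zhang, Yang and Yates [9]. They minimize age under a power budget for one CPU that completes each task, and obtain structural results and a convergent algorithm. Their task sizes have a general bounded distribution, but their model has no restarts and no concurrent updates. Speed scaling in networks of servers has been studied with delay as the objective [10], [11].

Our proofs borrow several standard ideas. These are the decomposition of age into areas [12], the subtraction of a target value from the average age [6], [9], and the pricing of a shared resource to decouple its users [13]. Restarting a random computation after a cutoff is also classical [14]. To our knowledge, matching bounds over all causal policies were not previously known for the multi-processor model of [1].

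## II. System Model Overview

### A. Processing Speed and Power Consumption

Updates are generated at will and stamped with their generation times. The *level* of an update is the number of its steps that have been completed. On reaching level $n$, the update is delivered. The age $\Delta(t)$ is $t$ minus the largest stamp delivered so far. The system starts empty, with stamp $0$ at the monitor.

As in [1], every execution of a step has an independent exponential workload that is not known in advance. We normalize its mean to one; a mean of $\mathrm E[C]$ multiplies all ages below by $\mathrm E[C]$. Processor $u$ runs at any rate $\mu_u(t)\ge0$ and draws power $\mu_u(t)^\alpha$. Formally, its step completions form a counting process with predictable intensity $\mu_u(t)$, and no two processors complete steps simultaneously.

We consider three setups.

- **Series.** There are $n$ processors, and processor $i$ executes only step $i$.
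- **Parallel.** There are $m$ processors, and all steps of an update are executed by the same processor. Copies of one sample given to different processors count as different updates.
- **Shared.** There are $m$ parallel processors that share intermediate results. Any number of them may execute the next step of any update.

The P-SSS and P-CAF designs of [1] belong to the parallel setup, and P-SIU belongs to the shared setup.

A *causal policy* chooses generation times, assignments and rates using the entire past and independent randomness. It may store, preempt or discard updates at no cost.

### B. Problem Formulation

Write $\langle X\rangle_t=t^{-1}\mathrm E\int_0^tX(s)\,ds$. The average age and power of a policy are
$$\bar\Delta=\limsup_{t\to\infty}\langle\Delta\rangle_t,\qquad \bar P=\limsup_{t\to\infty}\Big\langle\sum_u\mu_u^\alpha\Big\rangle_t .$$
Let $\Delta^*(P)$ be the infimum of $\bar\Delta$ over causal policies with $\bar P\le P$. Running a policy $c$ times faster divides its age by $c$ and multiplies its power by $c^\alpha$. Hence
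$$\Delta^*(P)=\delta\,P^{-1/\alpha},\tag{1}$$
and every policy gives the bound $\delta\le\bar\Delta\,\bar P^{1/\alpha}$. We denote the coefficient $\delta$ of the three setups by $\delta_{\rm ser}(n)$, $\delta_{\rm par}(n,m)$ and $\delta_{\rm sh}(n,m)$.

Put $z_+=\max\{z,0\}$ and
$$\beta=1-\frac1\alpha,\qquad q=\frac1\beta,\qquad \sigma=\frac{\alpha-1}2,\qquad \kappa(y)=\left(y+\tfrac12\right)y^{-\beta},$$
$$L(z)=\log_q(1+\ln z),\qquad \gamma_n=\frac1{q+q^2+\dots+q^n}=\frac1{\alpha(q^n-1)},$$
$$f(n,m)=\begin{cases}\kappa(m)\,n,& m<\sigma,\\[2pt] \kappa(\sigma)\,\big(n-L(mn)\big)_+,& m\ge\sigma.\end{cases}$$
Unless stated otherwise, all constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\alpha$.

**Theorem 1.** *Fix $\alpha>1$. In the model of Section II-A, the following hold uniformly in $n,m\ge1$.*

*(a)* $\delta_{\rm ser}(n)=\kappa(\sigma)\,(n-L(n))_++O(1)$.

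*(b)* $\delta_{\rm par}(n,m)=f(n,m)+O(1)$.

*(c) If $m\ge\sigma$ and $n\le L(mn)$, so that $f(n,m)=0$, then* $\delta_{\rm par}(n,m)=\Theta(m^{-\gamma_n})$.

*(d)* $\delta_{\rm sh}(n,m)=m^{-\beta}\big(f(n,1)+O(1)\big)$.

Since $L(n^{d+1})\le L(n)+\log_q(d+1)$, parts (a) and (b) agree when $\sigma\le m\le n^d$, up to a constant depending on $\alpha$ and $d$. In this range the choice between series and parallel servers is worth only a bounded amount. Sharing intermediate results, by contrast, gains a factor of order $m^\beta$.

**Theorem 2.** *In the same model, for all $\alpha>1$ and $n,m\ge1$,*
$$\delta_{\rm ser}(n)\ge\beta n,\qquad \beta n\le m^{\beta}\,\delta_{\rm sh}(n,m)\le\frac{3n-1}2 .$$

### C. Drift Method Overview

Let $F(s)$ be the first time at which the monitor holds a stamp of at least $s$. Since $\Delta(t')=\int_0^{t'}\mathbf 1\{F(s)>t'\}\,ds$, we have
$$\int_0^t\Delta(t')\,dt'=\int_0^t\big(\min\{F(s),t\}-s\big)\,ds.\tag{2}$$

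For an energy price $\lambda>0$, define
$$H(p)=\sup_{\mu\ge0}(\mu p-\lambda\mu^\alpha)=(\theta/\lambda)^{q-1}p_+^{\,q},\qquad \theta=\beta^{\alpha-1}/\alpha<1.$$
The next lemma reduces a lower bound over all policies to inequalities for a single update. One may think of $V_i(a)$ as the value of an update with level $i$ and age $a$.

**Lemma 1.** *Let $A\in\mathbb R$ and $\nu\ge0$. Let $V_1,\dots,V_n$ be nonnegative, nonincreasing, continuously differentiable functions on $[0,\infty)$ such that*
$$V_n(a)\ge\tfrac12(A-a)_+^2,\qquad H(V_{i+1}-V_i)\le\nu-V_i'\quad(1\le i<n).\tag{3}$$
*Put $\omega=\max\{\nu,H(V_1(0))\}$. Every parallel policy satisfies*
$$\bar\Delta+\lambda\bar P\ge A-m\omega .$$
*Every series policy satisfies the same inequality with $m=n$. Every shared policy satisfies $\bar\Delta+\lambda m^{\alpha-1}\bar P\ge A-\omega$.*

*Proof.* We may assume $\bar P<\infty$. By Hölder's inequality, the expected number of completions in any bounded interval is then finite.

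Define a potential $\Psi(t)$ as follows. Each update of level $i\in\{1,\dots,n-1\}$ and current age $a$ contributes $V_i(a)$, even if it has been discarded. Each delivered update contributes $V_n(D)$, where $D$ is its age at delivery.

Consider the deliveries in $[0,t]$ that reduce the age. Let their stamps be $g_1<\dots<g_J$ and their ages at delivery be $D_1,\dots,D_J$. Put $g_0=0$, $T_j=g_j-g_{j-1}$ and $y=t-g_J$. By (2),
$$\int_0^t(A-\Delta)=\sum_{j=1}^J\Big[T_j(A-D_j)-\frac{T_j^2}2\Big]+Ay-\frac{y^2}2\le\Psi(t)+\frac{A^2}2 .\tag{4}$$

Let $p_u$ be the jump in $\Psi$ that a completion by processor $u$ would cause. The jumps are bounded, so the compensation formula gives
$$\mathrm E\Psi(t)=\mathrm E\int_0^t\Big(\sum_u\mu_up_u-Q\Big).\tag{5}$$
Here $Q\ge0$ is the sum of $-V_i'(a)$ over the updates of levels $1,\dots,n-1$.

If the completion would raise an update to level $1$, or would raise no level, then $H(p_u)\le\omega$. If it would raise an update of level $i\ge1$ and age $a$, then $H(p_u)\le\omega-V_i'(a)$ by (3).

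In the series and parallel setups, at most one processor at a time can raise the level of a given update. Therefore
$$\sum_u(\mu_up_u-\lambda\mu_u^\alpha)\le\sum_uH(p_u)\le m\omega+Q.$$
In the shared setup, $(\sum_u\mu_u)^\alpha\le m^{\alpha-1}\sum_u\mu_u^\alpha$ gives
$$\sum_u(\mu_up_u-\lambda m^{\alpha-1}\mu_u^\alpha)\le H(\max_up_u)\le\omega+Q .$$
Substitute these bounds into (5), use (4), divide by $t$, and let $t\to\infty$. ∎

## III. Lower Bounds: All Causal Policies

### A. Many Steps

We prove the lower bounds in Theorem 1(a), (b) and (d), starting with the parallel setup.

Let $x=\min\{m,\sigma\}$. Put $\ell=1$ if $m<\sigma$, and $\ell=\max\{1,\lceil L(mn)\rceil\}$ otherwise. Let $k=n-\ell$. If $k\le0$, then $f(n,m)=O(1)$ and there is nothing to prove. For $k\ge1$ it suffices to show
$$\delta_{\rm par}(n,m)\ge\kappa(x)k-O(1).\tag{6}$$
For fixed $\alpha$, the number $x$ takes finitely many values. Constants that depend on $x$ are therefore $O(1)$.

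*1) Prices.* Set
$$\nu=\frac{\sigma/x-1}{\alpha}\ge0,\qquad w=1+\nu,\qquad G=1+x,\qquad \lambda=\frac{w\,(x/k)^\alpha}{\alpha-1}.$$
Direct substitution gives $qwx=x+\frac12$ and $H(p)=h\,(kp_+)^q$, where $h=w\,(x+\frac12)^{-q}$. Define
$$\varphi(T)=\left(x+\tfrac12\right)\Big(\frac{T+\nu}{w}\Big)^{\beta},\qquad\text{so that}\qquad H\big(\varphi(T)/k\big)=T+\nu.\tag{7}$$

Let $R(T)=T^2/2+\varphi(T)-GT$. Then
$$R(0)\ge0,\qquad R(1)=R'(1)=0,\qquad R''(1)=1-\frac{x}{\alpha w}>0.$$
Moreover, $R''$ is increasing on $(0,\infty)$. So $R$ is concave on a possibly empty initial interval and strictly convex afterwards, with $1$ inside the convex part. It follows that $R>0$ on $(0,\infty)\setminus\{1\}$.

Because $\beta<1$, there is $T_0\in(0,1)$ with $\varphi(T_0)>GT_0$. We can then fix $\varepsilon>0$ such that
$$\varepsilon(T-1)^2\le R(T)\ \text{ on }[T_0,G],\qquad \varepsilon(T_0-1)^2\le\varphi(T_0)-GT_0.\tag{8}$$

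*2) A signed potential for the last $k$ steps.* Let $B=\varphi'(T_0)^2/(4\varepsilon)$. For $0\le i\le k$ and $a\ge0$, define
$$Z_i(a)=\frac{B(k-i)}{k^2}+\max_{T\in[T_0,G]}\Big[\frac ik\varphi(T)-aT-\varepsilon(T-1)^2\Big].$$
The bracket is strongly concave in $T$. Its maximizer $T_i(a)$ is therefore unique and continuous in $a$, and $Z_i'(a)=-T_i(a)$.

At distance $d$ from $T_i(a)$, the bracket is at least $\varepsilon d^2$ below its maximum, while $\varphi$ exceeds $\varphi(T_i(a))$ by at most $\varphi'(T_0)d$. Since $\varphi'(T_0)d/k-\varepsilon d^2\le B/k^2$, we obtain
$$Z_{i+1}(a)-Z_i(a)\le\varphi(T_i(a))/k\qquad(0\le i<k).\tag{9}$$

At the two ends,
$$Z_0(a)\le\frac Bk-T_0a,\qquad Z_k(a)_+\ge\tfrac12(G-a)_+^2.\tag{10}$$
The first inequality is immediate. For the second, assume $a<G$ and put $T=G-a$. If $T\ge T_0$, then (8) gives
$$T^2/2=\varphi(T)-aT-R(T)\le Z_k(a).$$
If $T<T_0$, then (8) gives
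$$T^2/2\le T_0(G-a)\le\varphi(T_0)-aT_0-\varepsilon(T_0-1)^2\le Z_k(a).$$

*3) Making the potential nonnegative.* Lemma 1 needs nonnegative functions, because a policy may abandon an update. We use a smooth version of the positive part that preserves the drift inequality. Let
$$\Phi(z)=\int_{-\infty}^z\exp(-q^{-s})\,ds .$$
This function is positive, increasing and convex. It satisfies
$$\Phi'\le1,\qquad \Phi'(z+1)^q=\Phi'(z),\qquad \Phi\Big(z+\frac1{\ln q}\Big)\ge z_+,\qquad \Phi(z)=O(e^z).\tag{11}$$
The third property follows from $\int_0^\infty(1-\Phi')\le\int_0^\infty q^{-s}ds=1/\ln q$.

Let $\eta=\varphi(G)/k$, and let $b\ge0$ be a constant to be chosen below. Define
$$U_i(a)=\eta\,\Phi\Big(\frac{Z_i(a+b/k)}{\eta}+\frac1{\ln q}\Big).$$
Each $U_i$ is nonnegative and nonincreasing. By (10) and (11), $U_k(a)\ge\frac12(A-a)_+^2$ with $A=G-b/k$.

Fix $i<k$ and $a$. Let $z$ be the argument of $\Phi$ in $U_i(a)$, and let $T=T_i(a+b/k)$. By (9), passing from $i$ to $i+1$ increases this argument by at most $\varphi(T)/(k\eta)\le1$. Hence
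$$U_{i+1}(a)-U_i(a)\le\Phi'(z+1)\,\varphi(T)/k.$$
Now (7) and (11) give
$$H(U_{i+1}-U_i)\le\Phi'(z+1)^q\,(T+\nu)=\Phi'(z)(T+\nu)\le\nu-U_i'.\tag{12}$$
Also, by (10) and (11), with $c=T_0/\varphi(G)$ and a constant $K$ that does not depend on $b$,
$$U_0(a)\le\frac Kk\,e^{-cb-cka}.\tag{13}$$

*4) The first $\ell$ steps.* Let $v=(c/h)^{\alpha-1}$, so that $hv^q=cv$. If $\nu=0$, put $y=1$. Otherwise fix a constant $y\ge1$ with $cve^{-y}\le\nu$. Choose $b$ so that $Ke^{-cb}\le ve^{-y}$. Put
$$Y_i(a)=\frac vk\exp\big(-yq^{\ell-i}-cka\big),\qquad1\le i\le\ell.$$
Define $V_i=Y_i$ for $i<\ell$, and $V_{\ell+i}=U_i$ for $0\le i\le k$.

By (13), $V_\ell\le Y_\ell$. Thus, for $i<\ell$,
$$H(V_{i+1}-V_i)\le H(Y_{i+1})=cv\exp\big(-yq^{\ell-i}-qcka\big)\le-V_i'.$$
Together with (12), this verifies (3). In addition, $H(V_1(0))\le cv\exp(-yq^\ell)$.

*5) Conclusion.* If $x=m<\sigma$, the choice of $y$ gives $m\omega=x\nu$. If $x=\sigma$, then $\nu=0$ and $q^\ell\ge\ln(mn)$, so $m\omega\le cv/n\le cv/k$. In both cases Lemma 1 yields
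$$\bar\Delta+\lambda\bar P\ge1+x-x\nu-O(1/k).$$
Take $P=k^\alpha x^{1-\alpha}$. Then $x\nu+\lambda P=qwx-x=\frac12$, so $\Delta^*(P)\ge x+\frac12-O(1/k)$. Multiplying by $P^{1/\alpha}=kx^{-\beta}$ proves (6), and hence the lower bound in (b).

The argument with $x=\sigma$ and $\ell=\max\{1,\lceil L(mn)\rceil\}$ is valid for every $m$. Apply it to the series setup with $m=n$. Since $L(n^2)\le L(n)+\log_q2$, this proves the lower bound in (a).

For the shared setup, Lemma 1 gives the one-processor inequality with $m^{\alpha-1}\bar P$ in place of $\bar P$. The argument for one processor therefore gives $m^\beta\delta_{\rm sh}(n,m)\ge f(n,1)-O(1)$, which is the lower bound in (d). ∎

### B. Many Processors

We show that $\delta_{\rm par}(n,m)\ge m^{-\gamma_n}/8$ for all $n$ and $m$. This includes the lower bound in Theorem 1(c).

Let $z=m^{-1/(q^n-1)}$ and $\lambda=\theta/(2z)$, so that $H(p)=(2z)^{q-1}p_+^q$. Take $A=1$, $\nu=0$ and
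$$V_i(a)=\tfrac12\,z^{\,q^{n-i}-1}e^{-a}.$$
Then $V_n(a)=e^{-a}/2\ge\frac12(1-a)_+^2$, and
$$H(V_{i+1})=\tfrac12\,z^{\,q^{n-i}-1}e^{-qa}\le-V_i',\qquad H(V_1(0))=\frac1{2m}.$$
Lemma 1 gives $\bar\Delta+\lambda\bar P\ge\frac12$. For $P=1/(4\lambda)\ge z/2$, it follows that $\Delta^*(P)\ge\frac14$. By (1), $\delta_{\rm par}\ge\frac14(z/2)^{1/\alpha}\ge m^{-\gamma_n}/8$. ∎

### C. Explicit Bounds

We now prove the lower bounds in Theorem 2. Let $y_i(t)$ be the age of the freshest update that has reached level $i$, or $t$ if there is none. Put $y_0=0$. Then $y_0\le y_1\le\dots\le y_n=\Delta$. A completion of step $i$ changes only $y_i$, and leaves it at least $y_{i-1}$.

Let $r(t)$ be the largest total rate devoted to any one step. Between completions, $\sum_iy_i^\beta$ grows at rate at least $n\beta\Delta^{-1/\alpha}$. Its expected rate of decrease through completions is at most
$$r\sum_i(y_i^\beta-y_{i-1}^\beta)=r\Delta^\beta.$$
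The sum starts at $0$ and is at most $nt^\beta$ at time $t$. Hence
$$n\beta\,\langle\Delta^{-1/\alpha}\rangle_t\le nt^{-1/\alpha}+\langle r\Delta^\beta\rangle_t .$$
Jensen's inequality on the left and Hölder's inequality on the right give
$$n\beta\le n\big(\langle\Delta\rangle_t/t\big)^{1/\alpha}+\langle r^\alpha\rangle_t^{1/\alpha}\,\langle\Delta\rangle_t .$$
If $\bar\Delta<\infty$, the first term vanishes as $t\to\infty$. In the series setup, $r^\alpha\le\sum_u\mu_u^\alpha$. In the shared setup, $r^\alpha\le m^{\alpha-1}\sum_u\mu_u^\alpha$. Both bounds follow. ∎

## IV. Policy Design: Servers in Series

Processing one update at a time at unit rate gives $\delta\le(3n+1)/2$ in every setup. For the upper bounds in Theorem 1(a) and (b), we may therefore assume $n>k_0$. Here $k_0$ is an absolute positive integer, fixed in Section V-A.

### A. Low-Power Lottery

A *trial* takes a fresh update and attempts steps $1,\dots,\ell$ in order. Step $i$ runs at rate $\mu_i$ for at most time $\tau_i$. If the step is unfinished by then, the trial fails and the update is discarded.

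**Lemma 2.** *There is a constant $K_0>1$ with the following property. For every $\ell\ge1$ and $\tau\in(0,1]$, there is a trial that lasts at most $\tau$, succeeds with probability $p\ge(\tau/K_0)^{1/\gamma_\ell}$, and uses expected energy at most $p\tau$.*

*Proof.* Let $\tau_i=\tau2^{-(\ell-i+1)}$ and $N_{\ell+1}=1$. For $i=\ell,\dots,1$, define
$$\mu_i=(\tau_i/N_{i+1})^{q-1},\qquad p_i=1-e^{-\mu_i\tau_i},\qquad N_i=N_{i+1}/p_i .$$
The trial succeeds with probability $p=1/N_1$, and it gets past step $i$ with probability $pN_{i+1}$.

Given that step $i$ is reached, its expected energy is $\mu_i^{\alpha-1}p_i$. Its unconditional expected energy is thus $pN_{i+1}\mu_i^{\alpha-1}=p\tau_i$. Since $\sum_i\tau_i\le\tau$, the time and energy bounds follow.

As $\mu_i\tau_i\le1$, we have $p_i\ge\mu_i\tau_i/2$, and so $N_i\le(2N_{i+1}/\tau_i)^q$. Iterating,
$$\ln N_1\le\sum_{i=1}^\ell q^i\ln\frac2{\tau_i}\le\frac{\ln(1/\tau)}{\gamma_\ell}+q^\ell\ln K_0,\qquad \ln K_0:=(\ln2)\sum_{j\ge0}(j+2)q^{-j}.$$
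Finally, $q^\ell\le1/\gamma_\ell$. ∎

**Lemma 3.** *Suppose that $n>k_0$ and that $M\ge1$ trials can run side by side. There is $\ell\ge0$ such that $k=n-\ell$ satisfies*
$$k_0\le k\le(n-L(Mn))_++O(1),$$
*and there is a procedure, called a lottery, that returns an update of level $\ell$ and age $a_0=\min\{\ell,1\}$. The lottery uses expected energy at most $3$. Its duration $W$ is zero if $\ell=0$, and is otherwise geometric with mean $\bar W\le2\sqrt k$.*

*Proof.* Take $\ell=\min\{n-k_0,\lfloor L(Mn)-K_1\rfloor_+\}$ for a large constant $K_1$. The bounds on $k$ follow. If $\ell=0$, return a fresh update and put $\bar W=0$.

Otherwise use Lemma 2 with $\tau=1$. Since $n\le ke^\ell$,
$$q^{K_1}q^\ell\le1+\ln(Mn)\le1+\ell+\ln(Mk).$$
Both $1+\ell$ and $\ln(1/p)$ are $O(q^\ell)$. For $K_1$ large enough we therefore have $2\ln(1/p)\le\ln(Mk)$, which implies $Mp\ge k^{-1/2}$.

Run $M'=\min\{M,\lceil1/p\rceil\}$ trials in each time slot of unit length. At the end of the first slot that contains a success, return one successful update.

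We have $k^{-1/2}\le M'p\le2$. A slot succeeds with probability at least $1-e^{-M'p}\ge M'p/(1+M'p)$. Hence $\bar W\le1+1/(M'p)\le2\sqrt k$. By Wald's identity, the expected energy is at most $M'p\,\bar W\le1+M'p\le3$. ∎

### B. Paced Pipeline

Processors $1,\dots,\ell$ run the lottery of Lemma 3 with $M=1$ and pass its result to processor $\ell+1$. The next lottery begins after a pause of length $k/\sigma$. The last $k$ processors work at unit rate whenever they hold an update, with preemption in service.

The stamps of the lottery results form a renewal process. Its gaps have mean $T=k/\sigma+\bar W$ and variance at most $4k$. By the renewal-reward theorem, the expected time from $s$ to the next such stamp has long-run average at most $T/2+2k/T$.

Suppose a result with stamp $g$ enters processor $\ell+1$. Follow the furthest processor that has received a stamp of at least $g$. Preemption can only replace its update with a fresher one, so this position advances at unit rate. The monitor therefore receives a stamp of at least $g$ after expected time $k$, in agreement with the line network of [2].

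At unit rate, expected energy equals the expected number of completed steps. Each lottery result accounts for at most $k$ further completions. Using (2) for the age, we obtain
$$\bar\Delta\le k+\frac T2+O(1),\qquad \bar P\le\frac{k+O(1)}T .\tag{14}$$
Since $T=\Theta(k)$, it follows that
$$\delta\le\bar\Delta\,\bar P^{1/\alpha}\le k\,\kappa(k/T)+O(1).\tag{15}$$
Now $k/T=\sigma-O(k^{-1/2})$ and $\kappa'(\sigma)=0$, so $\kappa(k/T)=\kappa(\sigma)+O(1/k)$. The bound on $k$ in Lemma 3 completes the proof of Theorem 1(a). ∎

## V. Policy Design: Parallel Servers

### A. Parallel Phase-Locked Service

When $m\le\sigma$, the processors should be busy nearly all the time, and their updates should remain evenly spaced. We maintain the spacing through small speed corrections.

Let $x=\min\{m,\sigma\}$ and $r=\lceil x\rceil\le m$. Form $r$ groups of $M=\lfloor m/r\rfloor$ processors.

- If $m\ge\sigma$, each group uses the lottery of Lemma 3. Since $M\ge m/(2r)$, we have $L(Mn)\ge L(mn)-O(1)$.
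- If $m<\sigma$, take $\ell=0$, $k=n$ and $W=\bar W=a_0=0$.

Put $T=k/x+\bar W$, so that $T=\Theta(k)$.

Jobs $j=1,2,\dots$ are assigned to the groups in cyclic order. Write the start time of job $j$ as $jT+\xi_j$, with $\xi_j=0$ for $j\le r$. Let $\bar\xi_j$ be $\xi_j$ clipped to $[-k/2,k/2]$. The group carries out job $j$ as follows.

1. It runs a lottery, which takes time $W_j$.
2. The processor holding the result executes the remaining $k$ steps at rate $(1-\bar\xi_j/k)^{-1}$. This takes time $S_j=(1-\bar\xi_j/k)\Gamma_j$, where $\Gamma_j$ is a sum of $k$ independent unit exponentials.
3. The group pauses for time $rT-k-\bar W\ge0$ and then starts job $j+r$.

Different groups need only a common clock. The variables $W_j$ and $\Gamma_j$ are independent of $\xi_j$, and
$$\xi_{j+r}=\xi_j-\bar\xi_j+X_j,\qquad X_j=(W_j-\bar W)+(1-\bar\xi_j/k)(\Gamma_j-k),\tag{16}$$
with $\mathrm E[X_j\mid\xi_j]=0$.

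*1) Offsets.* Call a sequence of random variables *small* if its means are $O(1)$ and its second moments are $O(k)$, uniformly in $j$. A sum of a fixed number of small sequences is small. We show that $\xi_j$ and $\bar\xi_j$ are small.

We have $|X_j|\le W_j+\bar W+\frac32|\Gamma_j-k|$. The variables $W_j/\sqrt k$ and $|\Gamma_j-k|/\sqrt k$ have exponential tails, uniformly in $k$. Hence there is an absolute constant $K_2$ such that
$$\mathrm E\big[e^{|X_j|/(K_2\sqrt k)}\mid\xi_j\big]\le2.$$
Fix $k_0$ so that $e^{-\sqrt{k_0}/(2K_2)}\le\frac14$, and let $\psi_j=\mathrm E\,e^{|\xi_j|/(K_2\sqrt k)}$. Since $|\xi_j-\bar\xi_j|=(|\xi_j|-k/2)_+$, equation (16) gives
$$\psi_{j+r}\le2\,(1+\psi_j/4).$$
By induction $\psi_j\le4$, so $\mathrm E\xi_j^2=O(k)$.

Next, $|\xi_j-\bar\xi_j|\le\xi_j^2/(2k)$ gives $\mathrm E|\xi_j-\bar\xi_j|=O(1)$. Taking expectations in (16) yields $\mathrm E\xi_j=O(1)$, and then $\mathrm E\bar\xi_j=O(1)$. Both sequences are therefore small.

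*2) Age.* Job $j$ delivers the stamp $g_j=jT+\xi_j+W_j-a_0$ at age $D_j=a_0+S_j$. Put $g_0=0$ and $T_j=(g_j-g_{j-1})_+$.

For $j\ge2$, the sequences $D_j-k$ and $\zeta_j=g_j-g_{j-1}-T$ are small. So is $T_j-T=\max\{\zeta_j,-T\}$, because its absolute value is at most $|\zeta_j|$ and it differs from $\zeta_j$ by at most $\zeta_j^2/T$. Expanding and applying the Cauchy–Schwarz inequality,
$$\mathrm E\big[T_j^2/2+T_jD_j\big]=T^2/2+Tk+O(k).\tag{17}$$

Let $J=\lceil t/T\rceil$. The stamps need not be increasing, but every $s\in(0,g_J]$ lies in some interval $(g_{j-1},g_j]$ with $j\le J$. On that interval, $F(s)\le g_j+D_j$. By (2),
$$\int_0^t\Delta\le\sum_{j\le J}\Big(\frac{T_j^2}2+T_jD_j\Big)+\frac{(t-g_J)_+^2}2 .$$
The last term is at most $\xi_J^2/2$. Hence (17) gives $\bar\Delta\le k+T/2+O(1)$.

*3) Power.* Given $\xi_j$, the expected energy of job $j$ is at most $3+k(1-\bar\xi_j/k)^{1-\alpha}$. This quantity is always $O(k)$. Its mean is $k+O(1)$, by Taylor's theorem and the smallness of $\bar\xi_j$.

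A job $j>J$ starts before time $t$ with probability at most $\mathrm E\xi_j^2/((j-J)T)^2$. These probabilities are summable, so such jobs add an expected energy that is bounded in $t$. Hence $\bar P\le(k+O(1))/T$.

We have established (14), and therefore (15). If $m<\sigma$, then $k=n$ and $k/T=m$. If $m\ge\sigma$, then $\kappa(k/T)=\kappa(\sigma)+O(1/k)$ as before, and $k\le(n-L(mn))_++O(1)$. This completes the proof of Theorem 1(b). ∎

### B. Parallel Lottery

With enough processors, the lottery can cover all $n$ steps. Assume the hypotheses of Theorem 1(c), and let $\tau=K_0m^{-\gamma_n}$. If $\tau>1$, part (b) already gives $\delta_{\rm par}=O(1)=O(m^{-\gamma_n})$.

If $\tau\le1$, Lemma 2 with $\ell=n$ provides a trial with $p\ge1/m$. Run $\lceil1/p\rceil\le m$ trials in every slot of length $\tau$. Each slot uses expected energy at most $2\tau$, and delivers an update with probability at least $1-1/e$. Thus $\bar P\le2$ and
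$$\mathrm E[F(s)-s]\le\tau+\frac{\tau}{1-1/e}\le3\tau.$$
By (1) and (2), $\delta_{\rm par}\le6\tau$. This completes the proof of Theorem 1(c). ∎

### C. Shared Intermediate Updates

We use the pooling idea behind P-SIU [1]. One processor running at rate $\mu(t)$ can be replaced by $m$ processors that execute the same step at rate $\mu(t)/m$ each. The age process keeps its law, and the power is multiplied by $m^{1-\alpha}$. Therefore
$$\delta_{\rm sh}(n,m)\le m^{-\beta}\delta_{\rm par}(n,1).\tag{18}$$
Together with part (b), this completes the proof of Theorem 1(d). ∎

For Theorem 2, let one processor work at unit rate without waiting. While it is in step 1, replace its update with a fresh one every $\epsilon$ time units.

The times between deliveries are independent sums of $n$ unit exponentials. The age of a delivered update has mean at most $n-1+\epsilon$, and it is independent of the time to the next delivery. Hence
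$$\bar\Delta\le n-1+\epsilon+\frac{n(n+1)}{2n}=\frac{3n-1}2+\epsilon,\qquad\bar P=1.$$
Letting $\epsilon\to0$ and applying (18) completes the proof of Theorem 2. ∎

## VI. Numerical Evaluation

We take $\alpha=5$, the value used in [1]. Then $\beta=0.8$, $q=1.25$, $\sigma=2$, $\kappa(1)=1.5$ and $\kappa(2)\approx1.436$.

*Two steps and two processors.* Table I lists the age at unit power. The first two rows evaluate the formulas of [1] at the optimal rate ratios reported there. The other rows follow from Theorem 2 and its proof.

**Table I.** Age at unit power for $n=m=2$ and $\alpha=5$.

| Policy or bound | Age |
|---|---|
| M/M/1\*, the best series design in [1] | 2.133 |
| P-SIU, the best design in [1] | 2.010 |
| Lower bound for every causal series policy | 1.600 |
| Sharing with step 1 refreshed (Section V-C, $\epsilon\to0$) | 1.436 |
| Lower bound for every causal shared policy | 0.918 |

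Refreshing step 1 lowers the best age in [1] by about 28.6%. The resulting policy is strictly better than every series policy, including those with waiting and adaptive rates.

*Many steps.* A pipeline of $n$ processors and a pair of parallel processors both have minimum age
$$\kappa(2)\big(n-\log_{1.25}(1+\ln n)\big)+O(1).$$
The pair achieves this without communicating, because each group in Section V-A is then a single processor.

With sharing, the minimum is $m^{-0.8}(1.5n+O(1))$. The direct $n$-step extension of P-SIU achieves $m^{-\beta}(3n+1)/2$. By Theorem 1(d), it is within a factor $1+O(1/n)$ of the best causal policy whenever $\alpha>3$.

*Many processors.* Without sharing, the exponents $\gamma_n$ for $n=2,3,4$ are approximately $0.356$, $0.210$ and $0.139$. With sharing, the exponent is $0.8$ for every $n$.

## VII. Open Problems

We have not evaluated the additive constants in Theorem 1, and the proofs do not try to make them small. The exact minimum for small systems remains unknown. For two steps and two sharing processors at $\alpha=5$, we have only placed it between $0.918$ and $1.436$.

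The lottery relies on three features of the model: exponential workloads can be arbitrarily small, restarts are free, and a slow processor draws almost no power. It would be useful to know what replaces the term $L(mn)$ and the exponent $\gamma_n$ under other workload distributions, restart costs or static power. For non-exponential workloads, the potential in Lemma 1 would also have to track the service already given to the current step.

## VIII. Conclusion

For i.i.d. exponential workloads and power $\mu^\alpha$, we determined the minimum age of $n$-step update processing over all causal policies, up to an additive constant at unit power. Series and parallel servers differ by a bounded amount when there are at least $(\alpha-1)/2$ parallel processors and at most polynomially many in $n$. Beyond $(\alpha-1)/2$, additional processors that do not share results remove only a doubly logarithmic number of steps from the age. Sharing intermediate results among $m$ processors reduces the age of a single processor by a factor of order $m^{1-1/\alpha}$.
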